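# ADDER: Near-Optimal Dynamic Regret for Dueling Bandits with Recurring Condorcet Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary dueling bandits with $K$ arms, $T$ rounds and $S$ switches of the Condorcet winner, the minimax dynamic regret is of order $\sqrt{KST}$. Every switch costs a new search through all arms. We show that this product becomes a sum when winners recur. If only $n$ arms are ever the Condorcet winner, our algorithm has dynamic regret $\tilde O(n^{3/4}\sqrt{(K+S)T})$. It does not know which arms these are, assumes no transitivity, and allows all preferences to change in every round. The exponent $3/4$ is optimal: we prove a lower bound of $\Omega(n^{3/4}\sqrt{ST})$ for $K\ge n^3$. We also give an adaptive variant that knows neither $n$ nor $S$ and has dynamic regret $\tilde O(n^{3/2}\sqrt{(K+S)T})$.

## 1 Introduction

In the dueling bandit problem [14], a learner repeatedly selects two of $K$ arms and observes which one wins a noisy comparison. When preferences change over time, performance is measured by *dynamic regret* against the Condorcet winner of each round [8, 6].

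Kleine Buening and Saha [4] argued that the difficulty of this problem should depend on the winners alone, and that changes among the other arms should not count. Their algorithm ANACONDA has regret $\tilde O(K\sqrt{ST})$, where $S$ is the unknown number of winner switches. For known $S$, the minimax rate is $\tilde\Theta(\sqrt{KST})$ [8].

In both bounds, arms that never win are still paid for at every switch. Consider seasonal preferences over movies, the motivating example of [4]. The catalogue is large and the favourite changes often, but the same few favourites keep returning. With $K=S=T^{2/3}$, both bounds are vacuous even if two arms merely take turns. This leads to our first question.

> **Q.1:** *If only $n$ arms ever win, can the learner avoid paying for all $K$ arms at each switch? What is the true price of a switch?*

A learner who is told the $n$ winners can achieve $\tilde O(\sqrt{nST})$ by running the algorithm of [8] on them. Finding each winner once costs about $\sqrt{nKT}$ in total. The natural guess is therefore $\sqrt{n(K+S)T}$. In practice $n$ and $S$ are unknown, so we also ask:

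> **Q.2:** *Can a learner benefit from recurrence without knowing $n$ or $S$?*

### 1.1 Our Contributions

Recurrence helps in both settings, but the natural guess is false.

- **Arms and Switches Add (towards Q.1).** Given bounds on $n$ and $S$, our algorithm ADDER has regret $\tilde O(n^{3/4}\sqrt{(K+S)T})$ on every sequence with Condorcet winners (Theorem 3.1). In the example above, this is $\tilde O(T^{5/6})$.

- **A Matching Lower Bound (towards Q.1).** For $K\ge n^3$ and long enough horizons, every algorithm suffers $\Omega(n^{3/4}\sqrt{ST})$ (Theorem 3.2). This determines the minimax rate up to logarithms when also $S\ge K$. Not knowing the set of winners thus costs a factor $n^{1/4}$, however many switches the learner has seen.

- **An Adaptive Algorithm (towards Q.2).** Without knowledge of $n$ or $S$, a variant has regret $\tilde O(n^{3/2}\sqrt{(K+S)T})$. Given $n$ alone, it has regret $\tilde O(n\sqrt{(K+S)T})$, which up to logarithms never exceeds the bound of ANACONDA (Theorem 5.1).

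### 1.2 Related Works

Suk and Agarwal [9] obtained the adaptive rate $\tilde O(\sqrt{K\tilde ST})$ for $\tilde S$ significant switches, under strong stochastic transitivity and the stochastic triangle inequality. They also showed that this rate is impossible for general Condorcet sequences. Their later work [10] treats Borda winners and approximate winner changes. The switch-based bounds in this line of work all multiply a power of $K$ by a power of the number of switches. The same holds for the multi-armed results of [2, 1, 11] and for the recent adaptive switching bound of Zhang [12].

Tracking a small recurring set of experts is the *long-term memory* problem of Bousquet and Warmuth [3]. With full information, not knowing the set has only an additive cost. Zheng et al. [13] studied long-term memory for multi-armed bandits and improved on $\sqrt{KST}$ for sparse losses. In both works each arm has a loss of its own, which is not the case for general preferences.

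We borrow several tools. Random replays come from [2, 11], and their combination with pairwise elimination comes from [4]. Lemma 4.2 is a finite analogue of the Mecke equation [7]. Trading the number of tests against their precision on a dyadic grid is Levin's work investment strategy [5].

## 2 Problem Setting

### 2.1 Non-Stationary Dueling Bandits

An adversary fixes matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ in advance, with $P_t(a,b)+P_t(b,a)=1$. In round $t$ the learner selects $(a_t,b_t)\in[K]^2$ and observes $o_t\sim\mathrm{Ber}(P_t(a_t,b_t))$. Let $\delta_t(a,b)=P_t(a,b)-1/2$. Each $P_t$ has a Condorcet winner $a_t^*$, meaning that $\delta_t(a_t^*,a)>0$ for all $a\ne a_t^*$. We write $r_t(a)=\delta_t(a_t^*,a)\in[0,1/2]$ and
$$
\mathrm{DR}(T)=\sum_{t=1}^T\frac{r_t(a_t)+r_t(b_t)}2 .
$$

### 2.2 Measures of Non-Stationarity

**1. Condorcet Winner Switches.** As in [4], let $S=\sum_{t\ge2}\mathbf 1\{a_t^*\ne a_{t-1}^*\}$.

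**2. Distinct Condorcet Winners.** Let $\mathcal W=\{a_1^*,\dots,a_T^*\}$ and $n=|\mathcal W|$. We always have $n\le\min\{K,S+1\}$.

**Conventions.** We assume $K\ge2$ and $K+S\le T$, since otherwise our upper bounds are trivial. Let $\Lambda$ be the least power of two above $C\log T$, for a large absolute constant $C$. The notation $\tilde O$ hides powers of $\Lambda$.

"With high probability" (w.h.p.) means with failure probability $(\Lambda T)^{O(1)}e^{-\Omega(\Lambda)}$. All quantities in our upper bounds are at most $(\Lambda T)^{O(1)}$, with exponents independent of $C$. Failure events therefore contribute $O(1)$ in total, and we omit such terms. A binomial variable with mean $\mu$ lies in $[\mu/2-\Lambda,\,2\mu+\Lambda]$ w.h.p.

## 3 Proposed Algorithm: ADDER

ADDER mostly plays a small set of *leaders*. A subroutine, the *guard*, tests them against *challengers* and evicts leaders that lose. Leaders and challengers are sampled from two urns, which serve as the long-term memory.

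An *urn* assigns a positive mass to each arm. Let $p$ be the normalized masses. A *draw of size $M$* consists of $M$ independent entries. Each entry is vacant with probability $1/2$ and equals arm $a$ with probability $p(a)/2$. Repeated arms count as separate entries.

The algorithm has two parameters, both powers of two: a size $m\in[\Lambda,2\Lambda T]$ and a length $L\le T/K$. Time is cut into *blocks* of $L$ rounds. The guard makes payments to arms, on a scale $\gamma$ specified below.

---

**Algorithm 1: ADDER$(m,L)$**

Give every arm mass $L$ in the leader urn and mass $\mu_0=\Lambda\gamma\sqrt L$ in the challenger urn. Repeat the following *episode*, during which both urns are frozen.

1. Take a draw of size $m$ from the leader urn. Its non-vacant entries are the leaders. Let $g$ denote the number of leaders not yet evicted. Toss a fair bit $\xi$. If $g=0$, play one arbitrary round.
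2. While $g\ge1$ and the block is not over:
   - If $\xi=1$ and $g=1$, *mark* the remaining leader and set $\xi=0$.
   - Let $B$ be the least power of two with $B\ge2(g-\xi)$. Place the leaders in $B$ *root seats* by a uniformly random injection.
   - Let $D$ be the least power of two exceeding the number of rounds played in this episode.
   - Run a *session* of the guard with horizon $D$ and fresh randomness. Stop after $D$ rounds, at the end of the block, or as soon as $g-\xi\le B/4$.
3. Add the length of the episode to the leader mass of the marked arm, if there is one. Add to each arm's challenger mass its payments in this episode, truncated at $\mu_0$.

---

When the guard is *idle*, the algorithm duels a uniformly random leader against itself. Each leader is then chosen with probability at most $4/B$. A full session at least doubles the age of the episode. An early stop at least halves $B$, except when $\xi$ is reset. Hence an episode has at most $\Lambda$ sessions, each with $D\le L$.

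**Panels.** The guard is a tree of *panels*, in which children test their parent. A panel has a window length $\ell$, a number of seats $B$, a rate $q$ per seat, and a regret budget $\rho$ per window. The $D$ rounds of the session are tiled by *windows* of length $\ell$. A seat receives at most one *occupant* per window, who stays until it is evicted or the window ends. The root panel holds the leaders and has
$$
(\ell,B,q,\rho)=\big(D,\;B,\;4/B,\;4\Lambda^{10}m^{3/4}\sqrt D\big).
$$

A panel is *guarded* if $Bq>1/T$. A guarded panel has one child, called a *stage*, for each tuple $s=(i,\theta,\ell',j)$ of the following form.

- The length $\ell'\le\ell$ is a power of two.
- The threshold $\theta\in\{\rho/B,2\rho/B,4\rho/B,\dots\}$ satisfies $\theta\le q\ell'$. Put $k=\max\{1,\rho/\theta\}$ and $G=\theta/q$.
- The *pass* is $i=0$ if $k=1$, and ranges over $\{1,\dots,\log_2B\}$ if $k>1$.
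- The *level* is $j\in\{0,\dots,\log_2k\}$. The last level is the *top*.

Stages are ordered lexicographically. Stages that differ only in their level form a *chain*. Stage $s$ has window length $\ell'$ and
$$
B_s=2^{-j}B\max\{\Lambda^5,m\theta/\rho\},\qquad \rho_s=\frac{\rho\,\ell'}{\Lambda^4\ell}.
$$
Each of its seats has $\Lambda B2^j/k$ *ports*, each of rate $\pi_s=\Lambda\ell'/G^2$. The seat's rate $q_s$ is the sum of its port rates. At the start of each window, level $0$ is filled by a draw from the challenger urn, and the higher levels are empty.

**Random Attributes.** The following are drawn independently for each seat and window.

- Each port points at a uniformly random seat of the parent panel.
- A non-root seat is *loud* with probability $1/\Lambda$ and *silent* otherwise.
- A seat below the top of its chain has a uniformly random *destination* seat in the next level.
- A seat of a guarded panel with $B$ seats has a *label*. It equals each non-top stage $(i,\theta,\ell',j)$ of that panel with probability $2^{i-j}/(\Lambda^4B)$, and is $\infty$ otherwise.

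Lemma A.1 shows that the tree is finite and that all probabilities used here are valid.

---

**Algorithm 2: One round of the guard**

1. Select at most one port, each with probability equal to its rate. A port of stage $s$ is *live* if its seat has an occupant $c$, and the seat it points at has an occupant $v$ whose label is at least $s$. If no live port is selected, be idle.
2. Otherwise duel $(c,v)$ and add $(o_t-1/2)/\pi_s$ to the port's counter. Counters start at zero in each window.
3. The first time a counter of $c$ for $v$ exceeds $G$, we say that $c$ *catches* $v$. Then:
   - If $c$ is loud, evict $v$ at the end of the round.
   - If $c$ is silent and at the top, pay its arm $\rho/B$, where $\rho$ and $B$ belong to the parent.
   - If $c$ is silent, below the top, and $v$ has label $s$, place a copy of $c$ in its destination seat, unless that seat has already been used in this window.

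---

For this guard we set $\gamma=4\Lambda^{16}m^{3/4}$.

### 3.1 Main Result

**Theorem 3.1 (Dynamic Regret of ADDER).** *Let $m$ be the least power of two with $m\ge\max\{n,\Lambda\}$, and let $L$ be the largest power of two with $L\le T/(K+S)$. On every sequence with at most $S$ switches and at most $n$ distinct Condorcet winners,*
$$
\mathbb E[\mathrm{DR}(T)]=\tilde O\big(n^{3/4}\sqrt{(K+S)T}\big).
$$

**Theorem 3.2 (Lower Bound).** *There is an absolute constant $c>0$ such that the following holds for $n\ge32$, $K\ge n^3$, $S\ge3$ and $T\ge n^6S$. For every algorithm, some sequence with at most $S$ switches and at most $n$ distinct Condorcet winners forces*
$$
\mathbb E[\mathrm{DR}(T)]\ge c\,n^{3/4}\sqrt{ST}.
$$

**Corollary 3.3.** *For $n\ge32$ and $n^3\le K\le S\le T/n^6$, the minimax dynamic regret is $\tilde\Theta(n^{3/4}\sqrt{ST})$.*

**Remark 3.4 (Why the winners cannot be learned).** In the instances behind Theorem 3.2, many arms are briefly unbeaten, and each of them beats one otherwise good arm by a large margin. Arbitrarily small differences decide which of them is the Condorcet winner. The learner must therefore defend against all of them, although only a few count towards $n$ and $S$. The proof is in Appendix B.

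## 4 Regret Analysis of ADDER

**Challenges in the Dueling Setting.** An arm that beats the leaders need not be a winner, and playing it need not reduce regret. We therefore cannot simply remember the arms that did well. Exploration also has a hidden cost, since a challenger that ties with every leader may lose heavily to a winner that has not been sampled. Challengers need challengers of their own.

**Key Ideas to Overcome these Challenges.** We compare the actual run with a run in which the current winner is inserted into a vacant seat. If the actual run has large regret, the inserted winner earns a large payment. Total payments are limited, and the winner's urn mass can double only $O(\log T)$ times. Together these facts bound the regret.

A chain with parameter $k$ handles regret that is spread over about $k$ occupants. Many challengers test a few occupants each, and the successful ones test more. Silent seats let the inserted winner climb the chain without altering the run. Labels ensure that later stages cannot influence earlier ones. Passes cover the occupants that their labels exempt from later tests.

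### 4.1 Proof of Theorem 3.1

Call a maximal interval within a block on which $a_t^*$ is constant a *segment*. The number of segments is $N\le S+\lceil T/L\rceil$. We begin with two general facts.

**Lemma 4.1 (Urns).** *Suppose that every arm starts with mass $\mu$, and arm $b$ gains $x_e\in[0,\mu]$ after episode $e$. Let $p_e$ be the distribution in episode $e$ and $Z$ the final total mass. Then $\sum_e x_e/p_e(b)\le Z\log_2(1+T)$.*

*Proof.* Let $\mu_e\ge\mu$ be the mass of $b$ in episode $e$. Since $x\le\log_2(1+x)$ on $[0,1]$, we have $x_e/p_e(b)\le Zx_e/\mu_e\le Z\log_2(\mu_{e+1}/\mu_e)$. Sum over the at most $T$ episodes. ∎

**Lemma 4.2 (Insertion).** *Let $X$ be a draw of size $M$ from $p$, and fix an arm $b$. Let $F\in[0,F_{\max}]$ and $C_1,\dots,C_M\ge0$ be random variables. Write $x^z$ for $x$ with entry $z$ replaced by $b$. Suppose that $\mathbb E[C_z\mid X=x^z]\ge\mathbb E[F\mid X=x]$ whenever $x_z$ is vacant. Then*
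$$
\mathbb E[F]\le\frac4{Mp(b)}\,\mathbb E\Big[\sum_z\mathbf 1\{X_z=b\}C_z\Big]+F_{\max}e^{-M/8}.
$$

*Proof.* If $x_z$ is vacant, then $\mathbb P(X=x^z)=p(b)\,\mathbb P(X=x)$. The expectation on the right is therefore at least $p(b)\,\mathbb E[F\cdot\#\text{vacant entries}]$. By Hoeffding's inequality, fewer than $M/4$ entries are vacant with probability at most $e^{-M/8}$. ∎

We always apply this with $M\ge\Lambda$, so the last term is negligible.

**Bounding Regret Within Sessions.** Generate outcomes as $o_t=\mathbf 1\{U_t<P_t(a_t,b_t)\}$ with independent uniform variables $U_t$. We call the $U_t$ and the port selections the *sampling variables*. The next proposition is proved in Appendix A.

**Proposition 4.3.** *Condition on the history before a session with horizon $D$. Let $p$ be the challenger distribution and $\mathrm{pay}(a)$ the session's total payment to arm $a$.*

*(a) There is a high-probability event, determined by the sampling variables alone, on which the following holds however the seats are filled. If $b$ is the winner from the start of the session through round $t$, then placing $b$ in a vacant root seat changes no eviction through round $t$. In particular, $b$ is not evicted by then.*

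*(b) W.h.p., $\sum_a\mathrm{pay}(a)\le\gamma\sqrt D$.*

*(c) Let $\Psi=m^{3/4}\sqrt D\cdot\#\{\text{segments meeting the session}\}$. The expected regret of the session is*
$$
\tilde O\Big(\mathbb E[\Psi]+\frac1m\sum_{b\in\mathcal W}\frac{\mathbb E[\mathrm{pay}(b)]}{p(b)}\Big).
$$

**Counting Sessions.** Let $Q$ be the sum of $\sqrt D$ over all sessions. The following bound uses only property (a).

**Lemma 4.4.** $\mathbb E[Q]=\tilde O\big(\sqrt{(1+n/m)NT}\big)$.

*Proof.* Let $T_e$ be the length of episode $e$. Its sessions have $D\le2T_e$, so $Q\le2\Lambda\sum_e\sqrt{T_e}$. Let $R_e$ be the number of rounds left in the current segment when the episode starts. Call the episode *short* if $T_e<R_e$. At most $N$ episodes are not short. Over those, $\sum\sqrt{T_e}\le\sqrt{NT}$ and $\sum R_e\le T$.

Condition on the history before episode $e$, and let $b$ be the current winner. Compare a run with initial bit $\xi=0$ to a run with initial bit $\xi=1$ in which $b$ fills one vacant entry of the leader draw. Use the same randomness in corresponding sessions. In the second run, extend the injection by placing $b$ in a uniformly random vacant root seat. Such a seat exists because $B\ge2g$ in the first run.

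By (a), w.h.p. the two runs have the same evictions and the same value of $g-\xi$, until the first run or the segment ends. They therefore have the same sessions. If the first run is short, all its leaders are evicted within the segment. In the second run $b$ is then marked. By (a) it survives the segment w.h.p., and so gains mass at least $R_e$.

Apply Lemma 4.2, with $C_z$ the mass gained by entry $z$. Then apply Lemma 4.1 to each of the $n$ winners, with $Z\le KL+T\le2T$. This gives
$$
\mathbb E\Big[\sum_eR_e\mathbf 1\{e\text{ is short and starts with }\xi=0\}\Big]=\tilde O(nT/m).
$$
The initial bit is fair and is tossed after $R_e$ is determined. Hence $\mathbb E[\sum_eR_e]=\tilde O((1+n/m)T)$.

Within one segment, the sum of $T_e/R_e$ over short episodes is at most the harmonic sum $1+\ln T$. By Cauchy–Schwarz,
$$
\sum_{e\text{ short}}\sqrt{T_e}\le\sqrt{N(1+\ln T)\textstyle\sum_eR_e}.
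$$
Jensen's inequality completes the proof. ∎

**Summing Over Sessions.** By (b), w.h.p. no payment is truncated, and the challenger urn ends with total mass
$$
Z\le K\mu_0+\gamma Q\le\Lambda\gamma\big(\sqrt{KT}+Q\big).
$$
Sum (c) over sessions and apply Lemma 4.1 to each winner. We obtain
$$
\mathbb E[\mathrm{DR}(T)]=\tilde O\Big(\mathbb E\Big[\sum_{\text{sessions}}\Psi\Big]+\frac{n\gamma}{m}\big(\sqrt{KT}+\mathbb E[Q]\big)\Big).\tag{1}
$$
In Theorem 3.1 we have $n\le m$, $\gamma=\tilde O(m^{3/4})$ and $N=O(K+S)$. Moreover, $\sum\Psi\le m^{3/4}(Q+N\sqrt L)$ and $N\sqrt L=O(\sqrt{(K+S)T})$. The theorem follows from Lemma 4.4. ∎

## 5 Adapting to Unknown Non-Stationarity

Theorem 3.1 uses $S$ to choose $L$. We can remove this dependence by replacing Algorithm 2 with a guard based on random replays.

**Replay Guard.** Windows are the dyadic subintervals of the session's $D$ rounds. The whole session is a *launched* window, and its occupants are the leaders. Each launched window $V$ launches each of its proper subwindows $I$ independently with probability $\sqrt{|I|/|V|}/\Lambda$. A window launched several times counts once. A launched proper window holds a draw of size $m$ from the challenger urn, in a row of $m$ seats reserved for its length. Leaders have weight $\omega=4/B$ and challengers have weight $\omega=1/m$.

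There are at most $\Lambda m$ seats. In each round at most one ordered pair of seats is selected, each with probability $(\Lambda m)^{-2}$. If both seats are occupied, their arms duel. Otherwise the guard is idle.

Let $\kappa=\Lambda^2m$. When a launched window $I$ with $|I|\ge\kappa^2$ ends, consider each remaining occupant $c$ of $I$ and each remaining occupant $v$ of a launched window $V\supsetneq I$. We say that $c$ *beats* $v$ if
$$
(\Lambda m)^2\sum_{t\in I}\mathbf 1\{\text{the seats of }(c,v)\text{ are selected in round }t\}\,(o_t-1/2)>\kappa\sqrt{|I|}.\tag{2}
$$
All tests of one round are simultaneous. A beaten $v$ is evicted, and $m\,\omega(v)\sqrt{|V|}$ is paid to one of the arms that beat it. For this guard we set $\gamma=4\Lambda m$.

**Theorem 5.1.** *Let $L$ be the largest power of two with $L\le T/K$. For all $n$ and $S$ simultaneously, ADDER$(m,L)$ with the replay guard satisfies*
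$$
\mathbb E[\mathrm{DR}(T)]=\tilde O\big(m(1+n/m)^{3/2}\sqrt{(K+S)T}\big).
$$

The proof is in Appendix C.

**Remark 5.2.** The choice $m=\Lambda$ needs no prior knowledge and gives $\tilde O(n^{3/2}\sqrt{(K+S)T})$. The choice $m\approx\max\{n,\Lambda\}$ gives $\tilde O(n\sqrt{(K+S)T})$. Since $n\le\min\{K,S+1\}$, we have $n^2(K+S)\le2K^2(S+1)$. The second bound is thus at most that of ANACONDA, up to logarithms.

## 6 Discussion

When Condorcet winners recur, the number of arms and the number of switches contribute additively to dynamic regret. This requires no structure among the remaining arms. The price of a switch scales as $n^{3/4}$, which is strictly more than the $n^{1/2}$ paid by a learner who knows the winners.

**Future Work.** The optimal exponent is attained only with known bounds on $n$ and $S$, and we do not know whether it can be attained adaptively. Our bounds match for $n^3\le K\le S$. The exact dependence on $n$ for fewer arms or fewer switches remains open. Finally, our logarithmic factors are large, and a practical algorithm would need a simpler guard.

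## Appendix A: Proof of Proposition 4.3

Let the session run for all $D$ rounds, repeating $P_T$ beyond round $T$ if necessary. Idle rounds do not affect the guard's state, so this is well defined. The actual session is a prefix of this run.

### A.1 Preliminaries

For a panel $(\ell,B,q,\rho)$, let $\alpha=Bq$ be its total rate. Write $\rho_0$ for the root's budget.

**Lemma A.1 (Size of the Tree).**

*(i) Every stage satisfies $\alpha_s\le\Lambda^{-13}\alpha$ and $1\le G\le\ell'$.*

*(ii) In a guarded panel, each of the four stage indices takes at most $\Lambda/10$ values.*

*(iii) There are $O(\Lambda^4T^{1/3})$ panels and $(\Lambda T)^{O(1)}$ ports. The budgets of all windows of all panels sum to at most $2\rho_0$.*

*Proof.* Define
$$
u=\max\{B,m\}\frac{\alpha\ell}{\rho^2},\qquad y=\max\{B,m^2\}\frac{\alpha\ell}{\rho^2}.
$$
We show by induction that $u\le\Lambda^{-20}$ and $uy\le\Lambda^{-40}$. At the root, $B\le2m$, so $u\le\Lambda^{-20}m^{-1/2}$ and $y\le\Lambda^{-20}m^{1/2}$. This is where the exponent $3/4$ is needed.

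For a stage $s$, put $w=\max\{\Lambda^5,m\theta/\rho\}$. The definitions give
$$
\alpha_s=\Lambda^2\alpha^2\ell'\frac{w}{k\theta^2},\qquad \frac{\alpha_s\ell'}{\rho_s^2}=\Lambda^{10}\frac{\alpha^2\ell^2}{\rho^2}\cdot\frac{w}{k\theta^2}.
$$
From $k\ge1$, $k\theta\ge\rho$ and $\theta\ge\rho/B$, we get
$$
\frac{w}{k\theta^2}\le\frac{\Lambda^5\max\{B,m\}}{\rho^2},\qquad\frac{w^2}{k\theta^2}\le\frac{\Lambda^{10}\max\{B,m^2\}}{\rho^2}.
$$
Since $B_s\le Bw$, it follows that $\alpha_s\le\Lambda^7u\alpha$ and $u_s\le y_s\le\Lambda^{20}uy\le\Lambda^{-20}$. This closes the induction and bounds $\alpha_s$. Also $G\le\ell'$ by definition, and $G\ge\rho/\alpha\ge\Lambda^{10}\sqrt{\ell/\alpha}\ge1$.

For (ii), a guarded panel has $B\le\rho^2/(\alpha\ell)\le\rho_0^2T$. The ratio of its largest to its smallest threshold is at most $\alpha\ell/\rho\le2\sqrt T$. Each index therefore takes $O(\log(\Lambda T))$ values.

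For (iii), there are at most $(\Lambda/10)^{4d}$ panels at depth $d$. A guarded panel at depth $d$ has $1/T<4\Lambda^{-13d}$. This bounds the number of panels, and the bounds just given bound their seats and ports. Finally, the window budgets of one panel at depth $d$ sum to $\Lambda^{-4d}\rho_0$. ∎

In particular, the port rates sum to less than one, and so do the probabilities of the finite labels.

**Concentration.** Consider a port of stage $s$, an interval $J$ inside one of its windows, and arms $a,a'$. The sum
$$
\sum_{t\in J}\Big(\frac{\mathbf 1\{\text{port selected in round }t\}}{\pi_s}\big(\mathbf 1\{U_t<P_t(a,a')\}-\tfrac12\big)-\delta_t(a,a')\Big)
$$
has independent centred terms of size at most $1/\pi_s\le G/\Lambda$. Its variance is at most $G^2/(4\Lambda)$. By Bernstein's inequality and a union bound, w.h.p. all such sums have absolute value at most $G$. Call this event $\mathcal E_0$.

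On $\mathcal E_0$, an occupant that has been the winner since its arrival is never caught. An occupant that is never caught has no effect on the stages that test it. This proves part (a).

### A.2 The Order of Dependence

We can construct the run one stage at a time. Fix the sampling variables, and suppose we know a guarded panel's *arrivals*, that is, which arm enters which seat in which round. Process its stages $s$ in order.

1. Determine the arrivals of $s$. At level $0$ they come from the draws. Otherwise they come from step 5 of the preceding level.
2. Determine the evictions in $s$ by applying this procedure recursively. An unguarded panel has none.
3. Reveal the ports of $s$. For each occupant $c$ of $s$ and each occupant $v$ of the parent, let $\tau(c,v)$ be the round in which $c$ would catch $v$ if $v$ had label $\infty$ and were never evicted. Set $\tau(c,v)=\infty$ if there is no such round.
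4. Reveal which occupants of $s$ are loud. Let $d_s(v)$ be the least $\tau(c,v)$ over loud occupants $c$ of all stages up to $s$.
5. Reveal which occupants $v$ of the parent have label $s$. Such a $v$ is evicted in round $d_s(v)$, if this is finite. It is caught by exactly those $c$ in $s$ for which $\tau(c,v)$ is finite and at most $d_s(v)$. Together with the destinations, this determines the arrivals at the next level.

An occupant with label $\infty$ is evicted in round $d_s(v)$, where $s$ is the last stage.

This construction agrees with Algorithm 2 for two reasons. A live port's counter depends only on the sampling variables, the two arms, and the round since which both have been present. Moreover, an occupant is tested by exactly the stages up to its label. Note that each attribute is independent of everything constructed before it is revealed. A label not yet revealed at stage $s$ is conditioned only on being at least $s$.

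For a window $V$ of a guarded panel, let $H_i$ be the set of occupants whose label lies in pass $i$. Let $H_{\log_2B+1}$ be the set with label $\infty$. Given a stage, call $v$ *costly on* an interval $J$ if $\sum r_t(v)>2G$, where the sum runs over the rounds of $J$ in which $v$ is seated.

**Lemma A.2.** *W.h.p., the following hold for every guarded panel, each of its windows $V$, and each of its stages $s=(i,\theta,\ell',j)$.*

*(i) Each occupant is caught by at most $\Lambda^2$ silent occupants of $s$.*

*(ii) We have $|H_1|\le2\Lambda$, and at most $2\Lambda B2^{-j}$ occupants have label $s$.*

*(iii) Let $s$ be below the top and let $J\subseteq V$ be an interval. If at least $\Lambda^6k$ members of $H_{i+1}$ are costly on $J$, then at least $k2^{-j}$ occupants with label $s$ are costly on $J$.*

*Proof.* (i) Order the occupants $c$ of $s$, over all its windows, by $\tau(c,v)$. This order is fixed before step 4. No catch of $v$ occurs after that of the first loud $c$. The first $\Lambda^2$ occupants are all silent with probability at most $e^{-\Lambda}$.

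(ii) A seat's label places it in $H_i$ with probability at most $2^i/B$. Both claims follow from the binomial bound and $2^j\le B$.

(iii) Let $\mathcal A$ be the set of occupants $v$ with label at least $s$ that would be costly on $J$ if evicted in round $d_s(v)$. This set is fixed before step 5. It contains every costly member of $H_{i+1}$, since those are evicted no later than $d_s(v)$. Its members with label $s$ are in fact costly.

Conditionally, the numbers of members of $\mathcal A$ in $H_{i+1}$ and with label $s$ are binomial. Their means $\mu'$ and $\mu$ satisfy $\mu\ge2^{-j-1}\Lambda^{-4}\mu'$. On the event that both binomial bounds hold, the hypothesis gives $\mu'\ge\Lambda^6k/4$. The second count is then at least $\Lambda^2k2^{-j}/16-\Lambda\ge k2^{-j}$. ∎

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event of Lemma A.2. On $\mathcal E$, catches of the occupants of one window cause payments of at most $(\Lambda/10)^4\Lambda^2\rho$. By Lemma A.1(iii), all payments sum to at most $\Lambda^6\rho_0=\gamma\sqrt D$. This proves part (b).

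### A.3 Inserting the Winner

Fix a guarded panel, one of its chains $(i,\theta,\ell')$, and a window $I$ of this chain that lies inside a segment with winner $b$. For an occupant $v$ of the panel, let
$$
\mathrm{reg}_I(v)=q\sum_{t\in I:\ v\text{ seated}}r_t(v).
$$
Let $\mathcal B$ be the set of occupants with $\mathrm{reg}_I(v)\ge\Lambda\theta$, restricted to $H_{i+1}$ if $k>1$. Define
$$
M=\begin{cases}|\mathcal B|&\text{if }k=1\text{ or }|\mathcal B|\ge\Lambda^7k,\\0&\text{otherwise.}\end{cases}
$$
We also set $M=0$ if $\mathcal E$ fails or the actual session does not contain all of $I$. Let $\mathrm{pay}_I(b)$ be this chain's payment to $b$ during $I$ in the actual session.

**Lemma A.3.** $\displaystyle\mathbb E[\theta M]\le\frac{16}{m}\cdot\frac{\mathbb E[\mathrm{pay}_I(b)]}{p(b)}$.

*Proof.* Condition on the sampling variables, the draws, and the attributes of all seats that are ever occupied. These determine the run and $M$. The attributes of unused seats remain independent, with their original distributions. Suppose that $M>0$, and insert $b$ into a vacant level-$0$ seat of the chain in window $I$. We show that it and its copies earn at least $M\rho/(4B)$ in conditional expectation.

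*Step 1: A timetable.* Let $h=\log_2k\le\Lambda/10$. For each $v\in\mathcal B$, the values $r_t(v)$ over its seated rounds in $I$ sum to at least $\Lambda G$. Since $G\ge1$, we can greedily cut out $h+1$ consecutive intervals, called *chunks*, each with sum in $(2G,3G]$.

Let $t_0$ be the round before $I$. For $1\le j\le h$, let $t_j$ be the first round by which at least $j\Lambda^6k$ members of $\mathcal B$ have completed their $j$-th chunk. At most $(j-1)\Lambda^6k$ members begin their $j$-th chunk by round $t_{j-1}$. Hence at least $\Lambda^6k$ members are costly on $(t_{j-1},t_j]$.

By Lemma A.2(iii), there is a set $\mathcal T_{j-1}$ of at least $k2^{-(j-1)}$ occupants that are costly on $(t_{j-1},t_j]$ and whose label is level $j-1$ of the chain. Furthermore, at least $M-h\Lambda^6k\ge M/2$ members of $\mathcal B$ have their last chunk entirely after $t_h$.

*Step 2: A good path.* Follow the destinations from the inserted seat to the top. Call this path *good* if:

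- all its seats are silent;
- none of its seats is used during $I$ in the original run;
- for each $j<h$, its seat at level $j$ has a port pointing into $\mathcal T_j$.

By Lemma A.2(i) and (ii), at most $2\Lambda^3B2^{-j}$ seats are used at level $j+1$. This is a fraction at most $4/\Lambda^2$ of that level. The $\Lambda B2^j/k$ ports of an unused seat all miss $\mathcal T_j$ with probability at most $e^{-\Lambda}$. So the path is good with probability at least
$$
1-(h+1)\big(1/\Lambda+4/\Lambda^2+e^{-\Lambda}\big)\ge3/4.
$$

*Step 3: The payment.* On $\mathcal E_0$, no copy of $b$ is caught during $I$. On a good path, the copies also evict nobody and take nobody's seat. All other arrivals and evictions are therefore unchanged, and so is the end of the session.

Suppose that a copy is seated at level $j<h$ from round $t_j+1$ on. Its gaps against all arms are nonnegative during $I$. Its cumulative gap against a member of $\mathcal T_j$ thus exceeds $2G$ by round $t_{j+1}$, while that member is seated. On $\mathcal E_0$ it catches this member by then, and is copied to the next level. By induction, a copy is seated at the top from round $t_h+1$ on.

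Every member of $\mathcal B$ has a label later than this chain. The top seat has $\Lambda B$ ports, so it points at any given member with probability at least $1-e^{-\Lambda}$. It catches every such member whose last chunk follows $t_h$. Its expected payment is at least
$$
\frac34\,(1-e^{-\Lambda})\,\frac M2\cdot\frac\rho B\ge\frac{M\rho}{4B}.
$$

Now apply Lemma 4.2 with $F=M\rho/(4B)$, letting $C_z$ be the earnings of entry $z$ and its copies. The draw has size at least $mB\theta/\rho$, which gives the claim. ∎

### A.4 Summing Over Panels

An occupant is played as a leader or through its own ports with probability at most $q$ per round. The number of ports of stage $s$ that point at its seat is binomial with mean at least $\Lambda$, so w.h.p. it is at most three times its mean. The occupant is then played as a target with probability at most $3\sum_s\alpha_s/B\le q$. The session's expected regret is therefore at most
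$$
2\,\mathbb E\Big[\sum_{\text{panels}}\ \sum_{t}\ \sum_{v\text{ seated in round }t}q\,r_t(v)\Big],
$$
where $t$ ranges over the actual session. Unguarded panels have total rate $\tilde O(T^{-2/3})$ and contribute $\tilde O(\sqrt D)$.

For a guarded panel, intersect each window with the actual session and with each segment. Split every resulting interval into at most $\Lambda$ dyadic *pieces*. On a piece $I$ we have $\mathrm{reg}_I(v)\le q|I|$, so
$$
\sum_v\mathrm{reg}_I(v)\le\Lambda\rho+2\Lambda\sum_\theta\theta\cdot\#\{v:\mathrm{reg}_I(v)\ge\Lambda\theta\},
$$
where $\theta$ ranges over the thresholds available for length $|I|$.

Work on $\mathcal E$. If $\theta\ge\rho$, the count equals the variable $M$ of the chain $(0,\theta,|I|)$. If $\theta<\rho$, then $k\theta=\rho$, and we split the count over the sets $H_i$. The set $H_1$ contributes at most $2\Lambda$. For $i\ge1$, the set $H_{i+1}$ contributes at most $\Lambda^7k$ plus the variable $M$ of the chain $(i,\theta,|I|)$. Hence
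$$
\sum_v\mathrm{reg}_I(v)\le\Lambda^{10}\rho+2\Lambda\sum_{\text{chains of length }|I|}\theta M .
$$

By Lemma A.1(iii), the first terms, summed over all pieces and panels, are $\tilde O(\rho_0)$ times the number of segments that meet the session. This is $\tilde O(\Psi)$. In the second terms, each pair of a chain and a window occurs at most once. Lemma A.3 now gives part (c). ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Construction

Let $d=\lfloor n/2\rfloor\ge16$. There are $d$ *candidates*, and $d^3$ *outsiders* arranged in $d^2$ columns of size $d$. We use $\lfloor S/3\rfloor$ independent periods. Each consists of $z$ slots of $\ell=\lceil d^{7/2}\rceil z$ rounds, and has length $L=z\ell$. Take the largest $z$ for which the periods fit into $T$ rounds. Since $T\ge n^6S$, we have $z\ge d$ and $L=\Theta(T/S)$. Leftover rounds repeat the last round.

In each period, choose a uniformly random candidate $h$. A *cell* is a pair of an outsider and a slot. Independently, each cell has a uniformly random candidate as its *victim*, and *bursts* with probability $p=1/(8dz)$.

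Within a slot, candidates and bursting outsiders are *strong*. All other arms are *weak*, including any arms beyond the first $d+d^3$. The preferences are as follows.

- A strong arm beats a weak arm with gap $\Delta=1/(4\sqrt d)$.
- A bursting outsider beats its victim with gap $1/2$, unless the victim is $h$.
- All other pairs tie.

Thus $h$ and all bursting outsiders are unbeaten. Each column defines a sequence of winners. If the column has exactly one bursting cell in a period, that outsider is the winner in that slot. In all other rounds of the period, the winner is $h$. This sequence has at most $2d\le n$ distinct winners and at most three switches per period.

We show that the expected regret per period, averaged over columns, is $\Omega(d^{5/2}z)=\Omega(d^{3/4}\sqrt L)$. The matrices do not depend on the column. Some column and some realization of the matrices therefore give expected total regret $\Omega(n^{3/4}\sqrt{ST})$. Finally, break the winner's ties in its favour by $\eta>0$. This gives strict Condorcet winners, and the expected regret is continuous as $\eta\to0$.

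### B.2 Regret in One Period

Condition on earlier periods. Let $X$ be the number of rounds in which a weak arm is played, and let $\varepsilon=1/128$. For every column, the regret is at least $\Delta X/2$. If $\mathbb E[X]\ge\varepsilon d^3z$, we are done. Assume from now on that
$$
\mathbb E[X]<\varepsilon d^3z .
$$

**Step 1: Few bursts are found.** For a cell $c$, let $N_c$ be the number of rounds of its slot in which its outsider is played. Call $c$ *found* if it bursts and either $N_c\ge d$ or it is dueled with its victim.

Condition on $h$ and on all other cells. Let $\mathbb P^0$ be the law of the run when $c$ does not burst. Let $\mathbb P^1$ be the law when $c$ is strong but has no victim. Put $F=\min\{N_c,d\}/d$, and stop the history at the $d$-th play of $c$.

Each play of $c$ contributes at most $16\Delta^2/3=1/(3d)$ to the divergence. For the stopped history, $\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\mathbb E^0[F]/3$. Since $F\in[0,1]$ is a function of this history,
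$$
\Big(\sqrt{\mathbb E^1[F]}-\sqrt{\mathbb E^0[F]}\Big)^2\le\int\big(\sqrt{d\mathbb P^0}-\sqrt{d\mathbb P^1}\big)^2\le\mathrm{KL}(\mathbb P^0\|\mathbb P^1).
$$
Hence $\mathbb E^1[F]\le3\,\mathbb E^0[F]$.

A run in which $c$ bursts follows $\mathbb P^1$ until $c$ meets its victim. The victim is uniform, so a bursting $c$ is found with probability at most
$$
\mathbb P^1(N_c\ge d)+\mathbb E^1[F]\le2\,\mathbb E^1[F]\le6\,\mathbb E^0[N_c]/d .
$$
The values $N_c$ of non-bursting cells sum to at most $2X$. Therefore
$$
\mathbb E[\#\text{found cells}]\le\frac{12p\,\mathbb E[X]}{(1-p)d}\le2\varepsilon d .\tag{3}
$$

**Step 2: The learner often plays candidates other than $h$.** Couple the run with one in which bursts also beat $h$ when it is their victim. This second run is independent of $h$. The two runs agree until a bursting cell with victim $h$ is dueled with $h$.

In the second run, consider the first $\lfloor d/4\rfloor$ distinct candidates that are dueled with a bursting cell whose victim they are. They include $h$ with probability at most $1/4$. If they do not and the runs diverge, then at least $d/8$ cells are found in the actual run. By (3), this has probability at most $16\varepsilon$. So the expected number of rounds with $a_t=h$ is at most $(1/d+1/4+16\varepsilon)L$.

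Weak arms are played in at most $\varepsilon L$ rounds in expectation. There are $d^2/8$ bursts on average, so by (3) bursting outsiders are played in at most $2\varepsilon d\ell+d^3/8\le3\varepsilon L$ rounds in expectation.

Let $A_s$ be the number of rounds of slot $s$ in which $a_t$ is a candidate other than $h$. We conclude that $\sum_s\mathbb E[A_s]\ge L/2$.

**Step 3: Unseen bursts cause regret.** Call a cell $c$ *clean* if its column has no burst and $N_c=0$. A column has a burst with probability at most $1/8$. The expected number of cells that are not clean is therefore at most $(1/8+2\varepsilon)d^3z$. Writing $s(c)$ for the slot of $c$, we get
$$
\sum_c\mathbb E\big[\mathbf 1\{c\text{ clean}\}A_{s(c)}\big]\ge d^3L\Big(\frac12-\frac18-2\varepsilon\Big)\ge\frac{d^3L}4 .
$$

Turn a clean cell $c$ into a bursting one. This leaves the run unchanged and multiplies its probability by $p/(1-p)\ge p$. The cell is now the only burst in its column, so its outsider is that column's winner in slot $s(c)$. Averaged over its victim, the regret in this slot is at least $A_{s(c)}/(4d)$.

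Different cells of one column give disjoint events. The expected regret, averaged over the $d^2$ columns, is thus at least
$$
\frac1{d^2}\cdot\frac p{4d}\cdot\frac{d^3L}4=\frac{\ell}{128d}\ge\frac{d^{5/2}z}{128}.
$$
This completes the proof. ∎

## Appendix C: Proof of Theorem 5.1

We verify Proposition 4.3 for the replay guard. Pair selections take the place of port selections, and
$$
\Psi=m\sqrt D+m\sum_{\text{segments }\Sigma}\sqrt{|\Sigma\cap\text{session}|}.
$$
At most two sessions meet a given segment without lying inside it, so $\sum\Psi\le2m(Q+\sqrt{NT})$. The theorem then follows from (1), Lemma 4.4 and $N\le S+2K$.

**Part (a).** Consider any pair of seats, pair of arms, and window $I$ with $|I|\ge\kappa^2$. Compute the statistic in (2) from the sampling variables, as if these arms held these seats. By Bernstein's inequality, w.h.p. all such statistics are within $\kappa\sqrt{|I|}$ of their means. On this event, an arm is never beaten on a window throughout which it is the winner. Leaders beat nobody, so (a) follows.

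**Part (b).** Let $Y=\sum_{V\text{ launched}}\sqrt{|V|}$. The occupants of a window have total weight at most $4$, so the payments sum to at most $4mY$.

The variable $Y$ is stochastically dominated by the corresponding sum for the branching process in which repeated launches create independent copies. In that process, let $Y_V$ be the sum over $V$ and its descendants, and put $\lambda=1/(2\sqrt D)$. Induction on $|V|$, with $e^x-1\le2x$ on $[0,1]$, gives
$$
\mathbb E\big[e^{\lambda Y_V}\big]\le\exp\Big(\lambda\sqrt{|V|}+\sum_{I\subsetneq V}\frac{\sqrt{|I|/|V|}}{\Lambda}\cdot4\lambda\sqrt{|I|}\Big)\le e^{2\lambda\sqrt{|V|}} .
$$
Thus $Y\le\Lambda\sqrt D$ w.h.p., which proves (b).

**Part (c).** An occupant $v$ is played with probability at most $2\omega(v)$ per round. Call a window $I$ *heavy for $v$* if it lies inside a segment and $\sum_{t\in I}r_t(v)>2\kappa\sqrt{|I|}$. This forces $|I|\ge\kappa^2$.

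Let $A$ be the interval of rounds of one segment during which $v$ is seated. Split $A$ into maximal dyadic windows, of which there are at most two of each length. Then bisect heavy windows until none is heavy. This gives
$$
\sum_{t\in A}r_t(v)\le2\kappa\Big(7\sqrt{|A|}+\sqrt2\sum_{I\subseteq A\text{ heavy for }v}\sqrt{|I|}\Big).\tag{4}
$$
Multiply by $\omega(v)$ and sum over occupants and segments. At most two windows of each length meet $\Sigma\cap\text{session}$ without lying inside it. The first terms therefore contribute $\tilde O(mY+\Psi)$. The terms in which $I$ is $v$'s own window $V$ contribute $\tilde O(mY)$.

Now let $I\subsetneq V$. Given that $v$ is seated at the start of $I$, this window is launched with probability at least $\sqrt{|I|/|V|}/\Lambda$. The remaining terms thus have expectation
$$
O\Big(\Lambda^3\,\mathbb E\Big[\sum_{I\text{ launched}}\ \sum_v m\,\omega(v)\sqrt{|V|}\Big]\Big),\tag{5}
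$$
where $v$ ranges over the occupants of windows $V\supsetneq I$ that are seated at the start of $I$ and for which $I$ is heavy.

For each $v$, at most $\Lambda$ windows contain its last seated round. These pairs contribute $\tilde O(m\,\mathbb E[Y])$ to (5). For a launched $I$, let $F_I$ be the inner sum in (5) over the other occupants, which are still seated after $I$.

Insert the winner $b$ of $I$ into a vacant seat of $I$. On the event in (a), it is never beaten, and it changes no eviction before the end of $I$. It then beats every $v$ counted in $F_I$. No other occupant beats these $v$ in that round, since they survive in the original run. The inserted arm therefore earns at least $F_I$, and Lemma 4.2 gives
$$
\mathbb E\Big[\sum_IF_I\Big]\le\frac4m\sum_{b\in\mathcal W}\frac{\mathbb E[\mathrm{pay}(b)]}{p(b)}.
$$
Together with $Y\le\Lambda\sqrt D$, this proves (c). ∎
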